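# A MOMENT-EXPANSION PROOF OF THE PARAMETER-GAP THEOREM FOR HIERARCHICAL ACTIVE CORRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hierarchical active correction (HAC) trains a model on machine labels, a sample of imperfect human reviews, and a smaller sample of expert labels. Its parameter-gap theorem bounds the distance between this model and one trained entirely on expert labels. The original proof quotes a dimension-free vector Bernstein inequality, which contains the difficulty. The standard proof of that inequality estimates second derivatives of a function of the norm and iterates a Taylor bound along the partial sums. We replace this analysis by one multinomial expansion, in which every term containing an index exactly once has mean zero. The result is a self-contained proof of the full theorem, with the coefficient $2/3$ of its second term lowered to $1/3$. The same proof covers rollback (HAC-R). We also prove the accompanying unbiasedness and variance formulas.

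## 1 INTRODUCTION

When reliable labels are scarce, inverse-propensity weights allow a few of them to correct a loss computed from machine labels (Zrnic & Candès, 2024; Lin et al., 2025). Anonymous (2026) applies such a correction at two levels, human and expert. Proposition 1 of that paper gives the mean and variance of the corrected loss. Its Theorem 1, our main subject, gives a high-probability bound on the error of the minimizer.

Strong convexity reduces the theorem to a tail bound for $\|Z_1+\dots+Z_N\|$, where the $Z_i$ are independent centered vectors. For scalars such a bound is easy, because the exponential of a sum is a product. For vectors the obstacle is the **loss of factorization**: the exponential of the norm is not a product. The simplest earlier solution known to us that gives the required constants is that of Pinelis (1994). It rebuilds a product one factor at a time from a differential inequality for $\cosh\|x+sv\|$.

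For independent vectors, all the factors can be obtained at once. The series of $\cosh\|x\|$ contains only powers of $\langle x,x\rangle$, and these can be multiplied out. We call the three steps *Expand*, *Discard*, and *Factor*.

This note provides (i) a proof of the vector Bernstein inequality that uses no derivatives and no iteration over partial sums; (ii) a complete deduction of the parameter-gap theorem for HAC and HAC-R; and (iii) a short proof of the mean and variance formulas. The concentration inequality itself, including its constants, is classical. The contribution is the simpler argument.

## 2 PROBLEM SETTINGS AND ASSUMPTION

**Losses.** Fix $N$ examples with labels in a finite set. Let $\ell_{\theta,i}$, $\ell^M_{\theta,i}$ and $\ell^H_{\theta,i}$ be the losses of example $i$ under its expert, machine and human labels. They are differentiable in $\theta\in\mathbb R^d$, and all norms are Euclidean. An indicator $\alpha_i\in\{0,1\}$, which does not depend on $\theta$, records whether the human label is accepted. Put

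$$\ell^R_{\theta,i}=\alpha_i\ell^H_{\theta,i}+(1-\alpha_i)\ell^M_{\theta,i}.$$

HAC is the case $\alpha_i\equiv1$ of HAC-R.

**Sampling assumption.** Example $i$ receives human review ($\delta^H_i=1$) with probability $p_i\in(0,1]$. If reviewed, it goes to the expert ($\delta^E_i=1$) with probability $q_i\in(0,1]$. The decisions are independent across examples. As in the original theorem, probability is taken over these decisions, so the labels, $\alpha_i$, $p_i$ and $q_i$ are fixed. In the notation of that theorem, $p_i=\pi_{B_h}(\hat s^M_i)$ and $q_i=\pi_{B_e}(\hat s^E_i)$. Any expression with a factor $\delta^H_i$ is read as zero when $\delta^H_i=0$.

**Objectives.** The expert objective is $\mathcal L_\theta=N^{-1}\sum_i\ell_{\theta,i}$, and the corrected objective is

$$\widehat{\mathcal L}_\theta=\frac1N\sum_{i=1}^N\left[\ell^M_{\theta,i}+\frac{\delta^H_i}{p_i}\big(\ell^R_{\theta,i}-\ell^M_{\theta,i}\big)+\frac{\delta^H_i\delta^E_i}{p_iq_i}\big(\ell_{\theta,i}-\ell^R_{\theta,i}\big)\right].\tag{1}$$

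Let $\theta^\star$ minimize $\mathcal L_\theta$, and let $\widehat\theta$ minimize $\widehat{\mathcal L}_\theta$.

## 3 VECTOR CONCENTRATION BY MOMENT EXPANSION

### 3.1 OVERVIEW

The next three subsections prove the following classical inequality (see Pinelis & Sakhanenko, 1985; Pinelis, 1994).

**Lemma 1 (Vector Bernstein inequality)** *Let $Z_1,\dots,Z_N$ be independent mean-zero random vectors in $\mathbb R^d$ with $\|Z_i\|\le M$. Put $S=\sum_iZ_i$ and $V=\sum_i\mathbb E\|Z_i\|^2$. For every $t>0$, with probability at least $1-2e^{-t}$,*

$$\|S\|\le\sqrt{2Vt}+\frac{Mt}{3}.$$

### 3.2 EXPAND

For each integer $k\ge0$,

$$\|S\|^{2k}=\langle S,S\rangle^k=\sum_{i_1,\dots,i_{2k}}\langle Z_{i_1},Z_{i_2}\rangle\cdots\langle Z_{i_{2k-1}},Z_{i_{2k}}\rangle.$$

In a given term, let $m_i$ be the number of occurrences of the index $i$. Exactly $(2k)!/(m_1!\cdots m_N!)$ terms have multiplicities $(m_1,\dots,m_N)$.

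### 3.3 DISCARD

A term with some $m_i=1$ has the form $\langle Z_i,Y\rangle$, where $Y$ depends only on the other vectors. Its mean is therefore zero. By Cauchy–Schwarz and independence, each remaining term has mean at most $\prod_i\mathbb E\|Z_i\|^{m_i}$, with zeroth powers equal to $1$. Hence

$$\frac{\mathbb E\|S\|^{2k}}{(2k)!}\le\sum_{\substack{m_1+\dots+m_N=2k\\ \text{no }m_i=1}}\ \prod_{i=1}^N\frac{\mathbb E\|Z_i\|^{m_i}}{m_i!}.\tag{2}$$

### 3.4 FACTOR

Let $\lambda>0$. Multiply (2) by $\lambda^{2k}$ and sum over $k$. All terms are nonnegative, so we may rearrange them and enlarge the right side by allowing odd totals $m_1+\dots+m_N$. Each $m_i$ then ranges freely over $\{0,2,3,\dots\}$, and the sum factors:

$$\mathbb E\cosh(\lambda\|S\|)\le\prod_{i=1}^N\left(1+\sum_{m\ge2}\frac{\lambda^m\,\mathbb E\|Z_i\|^m}{m!}\right).\tag{3}$$

The rest is the usual scalar calculation. We have $\mathbb E\|Z_i\|^m\le M^{m-2}\,\mathbb E\|Z_i\|^2$ and $m!\ge2\cdot3^{m-2}$ for $m\ge2$. Using also $e^x\le2\cosh x$ and $1+x\le e^x$, we obtain, when $\lambda M<3$,

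$$\mathbb E e^{\lambda\|S\|}\le2\exp\left(\frac{\lambda^2V}{2}\sum_{j\ge0}\Big(\frac{\lambda M}{3}\Big)^j\right)=2\exp\left(\frac{\lambda^2V}{2(1-\lambda M/3)}\right).$$

By Markov's inequality, with probability at least $1-2e^{-t}$,

$$\|S\|\le\frac t\lambda+\frac{V}{2(1/\lambda-M/3)}.$$

If $V>0$, choose $1/\lambda=M/3+\sqrt{V/(2t)}$. The right side becomes $Mt/3+\sqrt{2Vt}$. If $V=0$, then $S=0$ almost surely. This proves Lemma 1. ∎

## 4 DOWNSTREAM LEARNING GUARANTEES

**Centered weights.** Define

$$U_i=1-\frac{\delta^H_i}{p_i},\qquad W_i=\frac{\delta^H_i}{p_i}\left(1-\frac{\delta^E_i}{q_i}\right).$$

Collecting the coefficients of the three losses in (1) gives the decomposition used by Anonymous (2026):

$$\widehat{\mathcal L}_\theta-\mathcal L_\theta=\frac1N\sum_{i=1}^N\Big[U_i\big(\ell^M_{\theta,i}-\ell_{\theta,i}\big)+W_i\big(\ell^R_{\theta,i}-\ell_{\theta,i}\big)\Big].\tag{4}$$

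Both guarantees follow from this identity.

**Mean and variance.** The first guarantee allows more adaptive sampling than Section 2. Keep the examples and their expert and machine labels fixed. Let $\mathcal F^M\subseteq\mathcal F^H$ be the information available before and after human review, and assume the following.

- $\mathcal F^M$ determines the $p_i\ge p_{\min}>0$. Given $\mathcal F^M$, the $\delta^H_i$ are independent Bernoulli$(p_i)$.
- $\mathcal F^H$ determines the $\delta^H_i$ and, for each reviewed example, its human label, $\alpha_i$ and $q_i\ge q_{\min}>0$. Given $\mathcal F^H$, the $\delta^E_i$ of reviewed examples are independent Bernoulli$(q_i)$.

**Proposition 1 (Unbiasedness and routing variance)** *Under these conditions, for fixed $\theta$, we have $\mathbb E\widehat{\mathcal L}_\theta=\mathcal L_\theta$ and*

$$\operatorname{Var}(\widehat{\mathcal L}_\theta)=\frac1{N^2}\sum_{i=1}^N\mathbb E\left[\frac{1-p_i}{p_i}\big(\ell_{\theta,i}-\ell^M_{\theta,i}\big)^2+\frac{\delta^H_i}{p_i^2}\,\frac{1-q_i}{q_i}\big(\ell_{\theta,i}-\ell^R_{\theta,i}\big)^2\right].\tag{5}$$

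Each sampling stage contributes one term (proof in Appendix A.1).

**Parameter gap.** Return to the setting of Section 2. Write

$$D^M_i=\nabla\ell^M_{\theta^\star,i}-\nabla\ell_{\theta^\star,i},\qquad D^R_i=\nabla\ell^R_{\theta^\star,i}-\nabla\ell_{\theta^\star,i},$$

and set

$$V_N=\sum_{i=1}^N\left[\frac{1-p_i}{p_i}\|D^M_i\|^2+\frac{1-q_i}{p_iq_i}\|D^R_i\|^2\right],$$

$$M_N=\max_{1\le i\le N}\left[\max\Big\{1,\frac{1-p_i}{p_i}\Big\}\|D^M_i\|+\frac1{p_i}\max\Big\{1,\frac{1-q_i}{q_i}\Big\}\|D^R_i\|\right].$$

**Theorem 1 (Parameter gap)** *Suppose $\widehat{\mathcal L}_\theta$ is $\mu$-strongly convex, with $\mu>0$. For every $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$\|\widehat\theta-\theta^\star\|\le\frac1{\mu N}\left[\sqrt{2V_N\log\frac2\eta}+\frac{M_N}{3}\log\frac2\eta\right].\tag{6}$$

The proof is in Appendix A.2. For $\alpha_i\equiv1$, the hypotheses and the quantities $V_N$ and $M_N$ are exactly those of Theorem 1 of Anonymous (2026). That theorem has $2M_N/3$ in place of $M_N/3$, so (6) implies it in every dimension and at every confidence level. General $\alpha_i$ gives the rollback version.

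## 5 DISCUSSION

**What is removed.** The original proof states the vector Bernstein inequality without proof (its Eq. 36). A fair comparison must therefore include a proof of that inequality. Specialized to independent Euclidean vectors, the argument of Pinelis (1994, Theorem 3.2) reaches (3) in four steps:

1. Prove $\frac{d^2}{ds^2}\cosh\|x+sv\|\le\|v\|^2\cosh\|x+sv\|$, taking care where $x+sv=0$.
2. Bound $\cosh\|x+sv\|$ by $e^{s\|v\|}\cosh\|x\|$ for $s\ge0$.
3. Insert both bounds into Taylor's formula with integral remainder, and average out the linear term.
4. Apply the resulting one-step estimate conditionally along the partial sums.

Section 3 needs none of these steps. It reaches the same product, with no loss, from Cauchy–Schwarz and the multinomial count. The scalar calculation after (3) is common to both proofs.

**Why this is possible.** Pinelis's argument also gives maximal inequalities for martingales in 2-smooth Banach spaces. The expansion does not, since it uses independence and an inner product. Theorem 1 already assumes both.

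## 6 RELATED WORK

**Propensity-corrected learning.** The one-stage objective comes from Zrnic & Candès (2024), and Lin et al. (2025, Theorem 5.2) bound the parameter gap for their version of it. Chew & Williams (2026) study a related design with automated, audited and adjudicated labels. The objective (1), the decomposition (4), the orthogonality argument for Proposition 1, and the strong-convexity reduction all appear in Anonymous (2026). Appendix A reproves what is needed in condensed form.

**Vector Bernstein inequalities.** Early multidimensional versions are due to Prokhorov (1968) and Yurinskii (1970). The product bound (3) is due to Pinelis & Sakhanenko (1985), and we take the use of $\cosh$ from this literature. The differential proof remains in current use. Martinez-Taboada & Ramdas (2024, Section 3.2) give an account of it, and Nguyen-Cung & Nguyen (2026, Appendix B.1) treat independent Hilbert-valued sums by a Hessian bound and iteration.

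Other routes give different conclusions. The operator argument of Minsker (2017, Corollary 4.1) has prefactor $28$ in place of $2$. Juškevičius & Šileikis (2026) compare even moments and other functions of the norm with those of Rademacher sums. Their proof is inductive, and their bounds use the ranges of the increments rather than their variances.

**Moment expansions.** Expanding an even power and deleting terms with an unrepeated index is a classical device. It is familiar from the fourth-moment proof of the strong law and from the even-exponent cases of the Khintchine and Rosenthal inequalities. Here it is applied to products of inner products and summed over all orders, which yields exactly (3). The calculation after (3) is the standard one for Bernstein's inequality (Boucheron et al., 2013, Chapter 2).

We know of no earlier derivation of (3) in this form. Our comparison is with Pinelis (1994) and the later accounts above. We have not examined the original proofs in the 1968, 1970 and 1985 papers, and cannot rule out a similar expansion there.

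## 7 CONCLUSIONS

The parameter-gap theorem for HAC and HAC-R follows from one multinomial expansion, the scalar Bernstein calculation, and strong convexity. The proof quotes no concentration result, keeps the original hypotheses, and halves the second term of the original bound.

## AI USE STATEMENT

This note, including its proofs, was produced by an AI system. The proofs have not been formally verified.

## A THEORETICAL PROOFS

Both proofs use one fact. If $\delta\sim\mathrm{Bernoulli}(r)$ with $r\in(0,1]$, then $1-\delta/r$ equals $1$ with probability $1-r$ and $-(1-r)/r$ with probability $r$. Therefore

$$\mathbb E\Big[1-\frac\delta r\Big]=0,\qquad\mathbb E\Big[\Big(1-\frac\delta r\Big)^2\Big]=\frac{1-r}{r},\qquad\Big|1-\frac\delta r\Big|\le\max\Big\{1,\frac{1-r}{r}\Big\}.\tag{7}$$

### A.1 PROOF OF PROPOSITION 1

Put $A_i=U_i(\ell^M_{\theta,i}-\ell_{\theta,i})$ and $B_i=W_i(\ell^R_{\theta,i}-\ell_{\theta,i})$. Given $\mathcal F^M$, the $A_i$ are independent and centered. Given $\mathcal F^H$, the $A_i$ are constants, while the $B_i$ are independent and centered. These $2N$ bounded variables are thus centered and pairwise orthogonal. By (4), $\mathbb E\widehat{\mathcal L}_\theta=\mathcal L_\theta$ and

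$$\operatorname{Var}(\widehat{\mathcal L}_\theta)=\frac1{N^2}\sum_{i=1}^N\mathbb E\big[A_i^2+B_i^2\big].$$

By (7),

$$\mathbb E[U_i^2\mid\mathcal F^M]=\frac{1-p_i}{p_i},\qquad\mathbb E[W_i^2\mid\mathcal F^H]=\frac{\delta^H_i}{p_i^2}\,\frac{1-q_i}{q_i}.$$

Substitution gives (5). ∎

### A.2 PROOF OF THEOREM 1

Let $Z_i=U_iD^M_i+W_iD^R_i$ and $S=\sum_iZ_i$. The $Z_i$ are independent, because each depends only on the decisions for example $i$. Apply (7) to $\delta^H_i$, and to $\delta^E_i$ given $\delta^H_i=1$. This shows that $\mathbb E[W_i\mid\delta^H_i]=0$ and

$$\mathbb EU_i=\mathbb EW_i=\mathbb E[U_iW_i]=0,\qquad\mathbb EU_i^2=\frac{1-p_i}{p_i},\qquad\mathbb EW_i^2=\frac{1-q_i}{p_iq_i}.$$

Hence $\mathbb EZ_i=0$ and $\sum_i\mathbb E\|Z_i\|^2=V_N$. The last bound in (7) and the triangle inequality give $\|Z_i\|\le M_N$.

Since $\nabla\mathcal L_{\theta^\star}=0$, the gradient of (4) at $\theta^\star$ reads $\nabla\widehat{\mathcal L}_{\theta^\star}=S/N$. Since $\nabla\widehat{\mathcal L}_{\widehat\theta}=0$, strong convexity gives

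$$\mu\|\widehat\theta-\theta^\star\|^2\le\big\langle\nabla\widehat{\mathcal L}_{\widehat\theta}-\nabla\widehat{\mathcal L}_{\theta^\star},\,\widehat\theta-\theta^\star\big\rangle\le\frac{\|S\|}{N}\,\|\widehat\theta-\theta^\star\|.$$

Thus $\|\widehat\theta-\theta^\star\|\le\|S\|/(\mu N)$. Lemma 1 with $t=\log(2/\eta)$ now gives (6). ∎
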